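# Robust Regression Against Oblivious Adversaries with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** robust regression, mean-shift contamination, blind deconvolution

## Abstract

We show that a regression function can be learned to arbitrarily high accuracy when an adversary corrupts a constant fraction of the labels before the noise is added, *even if the noise distribution is unknown*. The adversary controls each label independently with probability $\alpha<1/2$. The covariates are arbitrary, and the function comes from any bounded class with vanishing Rademacher complexity. The noise is i.i.d., with a characteristic function that is nonzero almost everywhere. Given a linear optimization oracle for the class, our algorithm runs in polynomial time. With probability $0.9$, it recovers the function in $\ell_1$ up to an additive constant, which is not identifiable. The threshold $1/2$ is optimal.

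Fix $\alpha$, the noise and the range of the class, and let the complexity decay polynomially in the sample size $n$. For $\sigma$-sub-Gaussian noise the error is $O(\sigma/\sqrt{\log n})$, which cannot be improved in general even for known Gaussian noise. For Laplace noise the error is $n^{-\Omega(1)}$. This last rate takes polynomial time when $\alpha$ is below a small constant, and quasi-polynomial time for every $\alpha<1/2$.

We also give an arbitrarily accurate list-decodable algorithm for linear regression with standard Gaussian covariates and unknown noise, in which the adversary chooses which labels to corrupt. For a fixed inlier fraction, noise distribution, norm bound and accuracy, its running time is polynomial in the dimension.

# Chapter 1. Introduction

## 1.1 Background

In Huber's model [Hub64], an $\alpha$ fraction of the data is arbitrary. Under Gaussian noise of standard deviation $\sigma$, even a one-dimensional mean then cannot be estimated to error $o(\alpha\sigma)$. Li [Li23] showed that this floor disappears if the adversary is *noise-oblivious*, meaning that it acts before the noise is added. Li's algorithm divides the empirical characteristic function by that of the noise. For small $\alpha$, it estimates a Gaussian or Laplace mean to any accuracy.

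The model is also called mean-shift contamination, and mean estimation in it is now well understood. The one-dimensional Gaussian rate is $\sigma/\sqrt{\log n}$ for constant $\alpha$ [KG25] (see also [CJ10]), and there is an efficient high-dimensional algorithm [DIKP25]. General noise distributions are treated in [DIKL26; KKLZ26]. In these works the noise distribution is known, can be sampled, or is Gaussian.

The motivation in [Li23] was regression. That thesis ends by asking for noise-oblivious algorithms for other problems, especially linear regression and its list-decodable version. Guarantees for regression with corrupted labels typically have one of three limitations:

- the error does not vanish with $n$ [DT19; CKMY21];
- the corruptions are independent of the covariates [BJKK17; dNS21];
- there is no noise [DPT21].

A recent exception is [DGK+26], which obtains vanishing error for arbitrary label outliers by using the tails of Gaussian covariates. It also gives evidence that efficient algorithms cannot beat $\alpha\sigma$ in that model. The list-decodable algorithms of [KKK19; RY20] tolerate a stronger adversary than ours, but their error does not vanish when there is noise.

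We study the following model. The vector $\theta$ lists the values of the regression function at $n$ arbitrary covariates.

**Definition 1.** *Let $K\subseteq[-B,B]^n$ be a known compact convex set, let $\theta\in K$ be unknown, and let $D$ be an unknown distribution on $\mathbb R$. In noise-oblivious regression, the labels are generated in three steps.*

1. *Each index is placed in a set $I$ independently with probability $\alpha$.*
2. *An adversary who knows $\theta$, $I$ and $D$ chooses any $z\in\mathbb R^n$ supported on $I$.*
3. *Independent noise $\eta_1,\dots,\eta_n\sim D$ is drawn, and the algorithm receives $y=\theta+z+\eta$.*

Some restriction on the corrupted positions is needed at this level of generality, since an adversary who chose them could take over a whole subpopulation. We also need $\alpha<1/2$. At $\alpha=1/2$, the adversary can make any $\theta$ and $\theta'$ indistinguishable by writing one in place of the other on $I$.

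## 1.2 Our Results and Techniques

Adding a constant to $\theta$ has the same effect as translating $D$. We therefore measure error in the seminorm
$$\|v\|_\circ=\min_{a\in\mathbb R}\frac1n\sum_{j=1}^n|v_j-a|.$$
Let $\operatorname{Rad}(K)=\mathbb E\sup_{f\in K}|\frac1n\sum_js_jf_j|$, where the $s_j$ are uniform random signs. The algorithm is given $B$, $\alpha$, an oracle that maximizes linear functions over $K$, and a number $\rho$ with
$$n^{-1/2}+\operatorname{Rad}(K)/B\le\rho\le1/4.$$
It is given nothing about $D$. Its error depends on $D$ only through the following quantity.

**Definition 2.** *Let $\varphi$ be the characteristic function of $D$. For $0<\tau<1$, a frequency $t$ is visible if $|\varphi(t)|\ge\tau$. The weight of the invisible frequencies below $T$ is*
$$\omega_D(T,\tau)=\int_0^T\mathbb 1[|\varphi(t)|<\tau]\,\frac{dt}{t}.$$

**Theorem 1.1.** *There are algorithms for noise-oblivious regression with the following guarantees, for every $D$.*

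1. *Let $\alpha<1/2$, and choose a parameter $1\le R\le\rho^{-1/8}$. The running time is $\mathrm{poly}(n)\cdot(\log n)^{O_\alpha(\log^3R)}$, which is polynomial if $R\le\exp((\log n)^{1/4})$. For any $T>0$ with $\omega_D(T,\sqrt\rho)\le c_\alpha$, with probability $0.9$,*
$$\|\hat\theta-\theta\|_\circ\le C_\alpha\left(\frac1T+\frac BR\right).$$
2. *Let $\alpha$ be at most a small absolute constant $\alpha_0$. The running time is $\mathrm{poly}(n)$. For any $T\ge1/B$ with $\omega_D(T,\sqrt\rho)\le10^{-5}$, with probability $0.9$,*
$$\|\hat\theta-\theta\|_\circ\le C\left(\frac\alpha T+B\rho^{1/4}\right).$$

*Here $c_\alpha,C_\alpha>0$ depend only on $\alpha$, and $C$ is absolute. Neither algorithm takes $T$ as input.*

Combining the theorem with Lemma 2.1 gives the following.

**Corollary 1.2.** *Fix $\alpha<1/2$, $B$ and $D$, and let $n\to\infty$. The following errors are achieved with probability $0.9$, without knowledge of $D$.*

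1. *If $\varphi\ne0$ almost everywhere and $\rho\to0$, the error is $o(1)$ in polynomial time.*
2. *If $D$ is $\sigma$-sub-Gaussian and $\rho=n^{-\Omega(1)}$, the error is $O(\sigma/\sqrt{\log n})$ in polynomial time.*
3. *If $D$ is Laplace and $\rho=n^{-\Omega(1)}$, the error is $n^{-\Omega(1)}$. The time is quasi-polynomial, and polynomial if $\alpha\le\alpha_0$.*

Part 1 covers every distribution with an exponential moment and every infinitely divisible distribution, including the Cauchy distribution. Lemma 2.4 gives two lower bounds for any class of diameter $\Omega(B)$ in $\|\cdot\|_\circ$. The rate in part 2 is optimal even for known Gaussian noise, and part 1 is false without some condition on $\varphi$.

Our second result answers the list-decodable question of [Li23].

**Theorem 1.3.** *Let $x_1,\dots,x_n\sim N(0,I_d)$ be independent. An adversary sees them and chooses $u_1,\dots,u_n\in\mathbb R$. The labels are $y_j=u_j+\eta_j$, with independent $\eta_j\sim D$. Call $\beta$ heavy if $\|\beta\|_2\le B$ and $u_j-\langle\beta,x_j\rangle$ takes the same value for at least $\gamma n$ indices. Let $0<\varepsilon<B$, and suppose that*
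$$\omega_D\Big(\frac{1000}{\gamma\varepsilon},\tau\Big)\le\frac\gamma{16},\qquad n\ge(2d)^{C/\gamma^2}\Big(\frac{B}{\varepsilon\tau}\Big)^C.$$
*There is an algorithm that takes only the samples and $\gamma,\varepsilon,B$, runs in time $2^{\mathrm{poly}(1/\gamma)}\mathrm{poly}(n)$, and outputs $O(\gamma^{-3}\log(2/\gamma))$ vectors. With probability $0.9$, every heavy $\beta$ is within $\varepsilon$ of one of them.*

**Techniques.** If $D$ were known, we could deconvolve a smoothed sign function and use it to simulate $\ell_1$ regression on the noiseless labels. This is the corrected-score idea from measurement error models [Ste89]. The difficulty is that $D$ cannot be identified even when $\theta$ is known. The residuals reveal only its convolution with the adversary's shifts.

For part 1 of Theorem 1.1, we sparsify the sign function by Maurey's sampling argument [Pis81] and enumerate the values of $\varphi$ at the few frequencies that remain. This gives a list of candidates, among which we run a tournament in the style of Birgé [Bir06].

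The main new ingredient is the test used in the tournament. Consider two groups of residuals from an accurate candidate. In each group most of the mass is near one point before the noise is added. Hence, at moderate frequencies, their characteristic functions never point in opposite directions, whatever the phase of $\varphi$ is. An inaccurate candidate shifts one group relative to the other, so the relative phase must pass through $\pi$. Distant outliers can make the phase move arbitrarily fast, and it might pass through $\pi$ only at invisible frequencies. We exclude this with a quantitative intermediate value theorem for the Wiener algebra (Lemma 3.4). Discrete statements of this kind are due to Green and Konyagin [GK09] and Sanders [San07].

For part 2, we deconvolve by the residuals themselves. We show that this costs only a shift of the intercept, so that the resolution can be doubled in every round.

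Theorem 1.3 finds the peaks of the characteristic function of the residuals, a statistic that goes back to Chambers and Heathcote [CH81]. Here $\varphi$ enters only as a common amplitude. The search uses dimension reduction by low-degree moments, as in [DKK+21].

# Chapter 2. Preliminaries

## 2.1 Notations

We write $\operatorname{avg}_j$ for $\frac1n\sum_{j=1}^n$. For a finite measure $\mu$, let $\hat\mu(t)=\int e^{itu}d\mu(u)$, and let $\|\mu\|$ be its total variation norm. The *Wiener norm* of $H=\hat\mu$ is $\|H\|_A=\|\mu\|$. It is submultiplicative and at least $\|H\|_\infty$. Lebesgue measure is written $|\cdot|$.

The letters $C,c$ denote positive absolute constants, and subscripts indicate dependence on parameters. Real arithmetic and oracle calls have unit cost.

## 2.2 Characteristic Function

We call $D$ $\sigma$-sub-Gaussian if $\mathbb Ee^{s(\eta-\mathbb E\eta)}\le e^{\sigma^2s^2/2}$ for all real $s$.

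**Lemma 2.1.**

1. *If $\varphi\neq0$ almost everywhere, then $\omega_D(T,\tau)\to0$ as $\tau\to0$, for every $T$.*
2. *If $D$ is $\sigma$-sub-Gaussian, then $\omega_D(T,\tau)\le C\sigma^2T^2/\log(1/\tau)$.*
3. *If $D$ is Laplace with variance $\sigma^2$ and $\tau\le1/2$, then $\omega_D(1/(\sigma\sqrt\tau),\tau)=0$.*

*Proof.* Part 1 follows from dominated convergence, since $|\varphi|\ge1/2$ near $0$. Part 3 follows from $|\varphi(t)|=1/(1+\sigma^2t^2/2)$.

For part 2, center $D$, which does not change $|\varphi|$ on the real line. Then $\varphi$ is entire and $|\varphi(w)|\le e^{\sigma^2|w|^2/2}$. Jensen's inequality gives $\varphi(iS)=\mathbb Ee^{-S\eta}\ge1$ for $S>0$.

Consider the upper half-disc of radius $3S$. By scale invariance, its harmonic measure seen from $iS$ has density at least $c/S$ on $[S,2S]$. The function $\log|\varphi|$ is subharmonic, and it is nonpositive on the real line. Thus
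$$0\le\log|\varphi(iS)|\le\frac92\sigma^2S^2-\frac cS\int_S^{2S}\log\frac1{|\varphi(t)|}\,dt.$$
Summing over $S=T/2,T/4,\dots$ gives $\int_0^T\log(1/|\varphi(t)|)\,dt/t\le C\sigma^2T^2$. Markov's inequality completes the proof. □

## 2.3 Smoothed Square Wave

For an integer $J\ge8$, let $q=q_J$ be the Fejér mean of $\operatorname{sign}(\sin u)$:
$$q(u)=\sum_{0<k<J}a_k\sin(ku)=\sum_{0<|k|<J}q_ke^{iku},\qquad a_k=\frac4{\pi k}\Big(1-\frac kJ\Big)\mathbb 1[k\text{ odd}].$$
In particular, $a_k\le2/k$ and $|q_k|\le1/|k|$.

**Fact 2.2.** *The function $q$ is odd, $|q|\le1$, and $uq(u)\ge|u|-C/J$ for $|u|\le1$. Moreover, $q'\ge0.27J$ on $[-1/J,1/J]$ and $q\ge0.16$ on $[1/J,\pi/2]$.*

*Proof.* The Fejér kernel is $F(u)=\sin^2(Ju/2)/(J\sin^2(u/2))$. The function $F/(2\pi)$ is a probability density on the circle, with mass at most $C/(Ju)$ outside $[-u,u]$. This gives the first sentence. Next, $q'(u)=(F(u)-F(u-\pi))/\pi$. We have $F(u)\ge0.9J$ for $|u|\le1/J$, and $F(u-\pi)\le2/J$ for $|u|\le\pi/2$. These give the bound on $q'$, and integration gives the bound on $q$. □

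We will also use Bernstein's inequality: $\|p'\|_\infty\le J\|p\|_\infty$ for trigonometric polynomials $p$ of degree at most $J$.

## 2.4 Uniform Convergence

The next fact follows from symmetrization and the vector contraction inequality [Mau16].

**Fact 2.3.** *Let $S_1,\dots,S_m\subseteq\mathbb R^n$ be bounded. Let $X_1,\dots,X_n$ be independent random complex-valued functions of $m$ real variables, each $L$-Lipschitz and bounded by $L$ on the relevant domain. Then*
$$\mathbb E\sup_{s^1\in S_1,\dots,s^m\in S_m}\Big|\operatorname{avg}_j(X_j-\mathbb EX_j)(s^1_j,\dots,s^m_j)\Big|\le CL\Big(n^{-1/2}+\sum_r\operatorname{Rad}(S_r)\Big).$$

## 2.5 Lower Bounds for the Noise-Oblivious Model

We adapt the Fourier matching construction used for mean estimation in [CJ10; KG25; DIKL26].

**Lemma 2.4.** *Let $\Delta=\max_{f,f'\in K}\|f-f'\|_\circ$. Suppose that $\varphi$ vanishes outside $[-T,T]$, or that $D=N(0,\sigma^2)$ and $T=C\sqrt{\log n}/\sigma$. Suppose also that $T\ge1/B$. Then every estimator, even one that knows $D$, has error at least $c\alpha\Delta/(BT)$ with probability $0.4$, for some $\theta\in K$ and some adversary.*

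*Proof.* Fix a real even Schwartz function $k$ with $\hat k=1$ on $[-1,1]$, and put $k_T(u)=Tk(Tu)$. By convexity, there are $\theta,\theta'\in K$ with $\|\theta-\theta'\|_\infty\le c\alpha/T$ and $\|\theta-\theta'\|_\circ=c\alpha\Delta/(2BT)$.

For each $j$, the signed measure $m=(1-\alpha)(\delta_{\theta_j}-\delta_{\theta'_j})*k_T$ has total mass zero. For small $c$, it has norm at most $2\alpha$. Write $m=m_+-m_-$, and let $r=\alpha-\|m_+\|\ge0$. Under $\theta$ and $\theta'$ respectively, the adversary can give the $j$th noiseless label the distributions
$$(1-\alpha)\delta_{\theta_j}+m_-+r\delta_0\qquad\text{and}\qquad(1-\alpha)\delta_{\theta'_j}+m_++r\delta_0.$$
Their difference is $(1-\alpha)(\delta_{\theta_j}-\delta_{\theta'_j})*(\delta_0-k_T)$. After the noise is added, the two distributions of $y$ are therefore within total variation distance $n\|D-D*k_T\|$.

In the first case this is zero. In the second case, scale so that $\sigma=1$ and put $e=D-D*k_T$. Then $\|e\|\le C(\|\hat e\|_2+\|\hat e'\|_2)\le Ce^{-T^2/4}$, so the distance is at most $0.1$. The two-point method gives the claim. □

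# Chapter 3. Algorithms for Robust Regression

In Sections 3.1–3.4 we set $\tau=\sqrt\rho$ and $\omega=\omega_D(T,\tau)$.

## 3.1 Preprocessing

Let $\lambda=10^{-3}$ and $t_1=\lambda/(32B)$. Multiply the labels by a number $t_0$ drawn uniformly from $[t_1,2t_1]$, and rescale $K$, $\theta$, $z$ and $D$ accordingly. This replaces $T$ by $T/t_0=\Theta(BT)$ and leaves $\omega$ unchanged. From now on
$$K\subseteq[-\lambda/16,\lambda/16]^n,\qquad\operatorname{Rad}(K)\le\rho,$$
and the target errors are $C_\alpha(1/T+1/R)$ and $C(\alpha/T+\rho^{1/4})$. Every point of $K$ has error at most $\lambda/8$. We may therefore assume that $\rho$ is smaller than any constant we need.

**Lemma 3.1.** *With probability $0.97$, the following hold for all $f\in K$, all $|a|\le1$ and all integers $k\neq0$:*
$$W:=\sum_{1\le l\le T}\frac{\mathbb 1[|\varphi(l)|<\tau]}{l}\le400\,\omega,\tag{1}$$
$$\operatorname{avg}_j\mathbb 1[j\in I]\,|\theta_j-f_j+a|\le\alpha\operatorname{avg}_j|\theta_j-f_j+a|+C\rho,\tag{2}$$
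$$\Big|\operatorname{avg}_j(e^{ik\eta_j}-\varphi(k))\,e^{ik(\theta_j+z_j-f_j)}(\theta_j-f_j+a)\Big|\le C|k|\rho.\tag{3}$$

*Proof.* In the original units, let $U$ be the set of invisible frequencies in $[0,T]$. Then
$$\mathbb EW=\int_U\ \sum_{t/(2t_1)\le l\le t/t_1}\frac1{l^2t_1}\,dt\le\int_U\frac4t\,dt=4\omega.$$
Markov's inequality gives (1) with probability $0.99$. Fact 2.3 and Markov's inequality give (2) with probability $0.99$.

For (3), condition on $I$ and $z$. By Fact 2.3, the supremum of the left side over $f$ and $a$ has mean at most $C|k|\rho$. Changing one $\eta_j$ changes it by at most $C/n$, so its variance is at most $C/n\le C\rho^2$ by the Efron–Stein inequality. By Chebyshev's inequality, (3) fails for a given $k$ with probability at most $0.001/k^2$ when its constant is large enough. Sum over $k$. □

Subtracting the cases $a=1$ and $a=0$ shows that (3) also holds without its last factor.

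## 3.2 From a Score to an Estimator

A *score* is a real trigonometric polynomial $\psi(u)=\sum_{k\ne0}c_ke^{iku}$. Its size is $M=\sum_k|k||c_k|$. The next lemma allows the score to depend on the data.

**Lemma 3.2.** *Given a score $\psi$, one can compute a point $f\in K$ with $O((1+M)^2/\rho^2)$ oracle calls, with the following guarantee under (2) and (3). Suppose that, for some $|a|\le1/4$, the function $g(u)=\sum_kc_k\varphi(k)e^{ik(u+a)}$ satisfies*
$$\|g\|_\infty\le G\qquad\text{and}\qquad ug(u)\ge\kappa|u|-\epsilon\quad\text{for }|u|\le1,$$
*where $0<\kappa\le G\le2$ and $\epsilon\ge0$. Then*
$$\big(\kappa-\alpha(\kappa+G)\big)\,\|\theta-f\|_\circ\le\epsilon+C(1+M)\rho.$$

*Proof.* Let $K^+=K+[-\frac14,\frac14]\mathbf 1$, and let $\Psi$ be the antiderivative of $\psi$ with no constant term. We run the Frank–Wolfe method (see [Lac16]) on the function $h\mapsto\operatorname{avg}_j\Psi(y_j-h_j)$ over $K^+$.

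At the point $h$, use the oracle to maximize $\operatorname{avg}_j\psi(y_j-h_j)(h'_j-h_j)$ over $h'\in K^+$. If the maximum is at most $\rho$, stop. Otherwise move a fraction $\rho/(1+M)$ of the way to $h'$. Since $|\psi'|\le M$ and $\|h'-h\|_\infty\le1$, each move lowers the objective by at least $\rho^2/(2+2M)$. Since $|\Psi|\le M$, the number of moves is as claimed.

Write the final point as $h=f+b\mathbf 1$ with $f\in K$ and $|b|\le1/4$. Put $v=\theta-a\mathbf 1-h$. The stopping rule with $h'=\theta-a\mathbf 1$ gives $\operatorname{avg}_j\psi(y_j-h_j)v_j\le\rho$. Now $y_j-h_j=v_j+z_j+a+\eta_j$. Applying (3) to each frequency, we get
$$\operatorname{avg}_jg(v_j+z_j)v_j\le\rho+CM\rho.$$
The $j$th term on the left is at least $\kappa|v_j|-\epsilon$ if $j\notin I$, and at least $-G|v_j|$ otherwise. By (2), the left side is at least $(\kappa-\alpha(\kappa+G))\operatorname{avg}_j|v_j|-\epsilon-C\rho$. Finally, $\|\theta-f\|_\circ\le\operatorname{avg}_j|v_j|$. □

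## 3.3 Corruption up to One Half

Let $\xi=1/2-\alpha$. Let $J$ be the largest power of two that is at most $c'_\alpha\min(R,T)$, where $c'_\alpha\le1$ is a small constant. It suffices to achieve error $C_\alpha/J$, and we may assume $J\ge8$. Note that
$$J^4\rho/\tau=J^4\sqrt\rho\le(c'_\alpha)^4.\tag{4}$$

### 3.3.1 Generating Candidates

**Lemma 3.3.** *One can compute $(\log n)^{O_\alpha(\log^3R)}$ points of $K$, each in polynomial time, with the following property. If (1)–(3) hold, then with probability $0.99$ one of them, $f^*$, satisfies $\|\theta-f^*\|_\circ\le C_\alpha/J$.*

*Proof.* We try every power of two in $[8,R]$, so we may assume that $J$ is known. Let $A=\sum_ka_k=O(\log J)$. Draw $k_1,\dots,k_m$ independently, choosing $k$ with probability $a_k/A$, where $m=\lceil C_\alpha\log^3J\rceil$. Define
$$\tilde q(u)=\frac Am\sum_{r=1}^m\mathbb 1[k_r\text{ is visible}]\sin(k_ru).$$
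By (1), the mean of $\tilde q$ is uniformly within $2W\le\xi/2$ of $q$, provided $c_\alpha$ is small. Both $\tilde q$ and its mean are periodic and $AJ$-Lipschitz. Hoeffding's inequality on a grid of spacing $\xi/(16AJ)$ shows that they are uniformly within $\xi/4$ of each other with probability $0.99$.

Take a set consisting of $0$ and a net of the annulus $\{1\le|\zeta|\le1/\tau\}$ with relative precision $\xi/(4A)$. It has $O_\alpha(\log^3n)$ elements. For every choice of $\zeta_1,\dots,\zeta_m$ from this set, apply Lemma 3.2 to the score
$$\psi(u)=\frac Am\sum_{r=1}^m\operatorname{Im}\big(\zeta_re^{ik_ru}\big).$$
Its size is at most $AJ/\tau$.

One choice has $\zeta_r=0$ for each invisible $k_r$, and $|\zeta_r\varphi(k_r)-1|\le\xi/(4A)$ for each visible $k_r$. For this choice and $a=0$, we have $\|g-\tilde q\|_\infty\le\xi/4$, and so $\|g-q\|_\infty\le\xi$. By Fact 2.2, Lemma 3.2 applies with $\kappa=1-\xi$, $G=1+\xi$ and $\epsilon=C/J$. Here $\kappa-\alpha(\kappa+G)=\xi$, and $(1+M)\rho\le C/J$ by (4). □

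### 3.3.2 Comparing Two Groups

The next lemma says that a function of bounded Wiener norm cannot pass from $0$ to $1$ on a very small set, however large its derivative is.

**Lemma 3.4.** *Let $H:\mathbb R\to\mathbb R$ have compact support and finite Wiener norm. Then*
$$|\{0<H<1\}|\ge e^{-2\pi\|H\|_A}\,|\{H\ge1\}|.$$

*Proof.* Write $H=\hat\mu$, $U=\{0<H<1\}$ and $G=\min(\max(H,0),1)$. For $r>0$, define
$$\ell_r(h)=\frac{e^{-|h|/r}}{2r},\qquad m_r(h)=\operatorname{sign}(h)\,\ell_r(h).$$
Then $\hat\ell_r(w)=1/(1+r^2w^2)$ and $|\hat m_r(w)|=r|w|/(1+r^2w^2)$. Writing $\Delta_hG(t)=G(t+h)-G(t)$, put
$$V(r)=\int G\cdot(H-\ell_r*H)=\frac12\iint\ell_r(h)\,\Delta_hG(t)\,\Delta_hH(t)\,dh\,dt.$$
We have $V(r)\to0$ as $r\to0$, and $V(r)\to\int GH\ge|\{H\ge1\}|$ as $r\to\infty$.

Since $r\partial_r(1-\hat\ell_r)=2|\hat m_r|^2$, Plancherel's theorem gives
$$rV'(r)=2\int(m_r*G)(m_r*H).$$
For the second factor, $\|m_r*H\|_\infty\le a(r):=\int|\hat m_r|\,d|\mu|$, and
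$$\int_0^\infty a(r)\,\frac{dr}r\le\frac\pi2\|H\|_A.$$
For the first factor, note that $G\in\{0,1\}$ outside $U$ and that $(\Delta_hG)^2\le\Delta_hG\,\Delta_hH$. Hence
$$|\Delta_hG(t)|\le\Delta_hG(t)\,\Delta_hH(t)+\mathbb 1[t\in U]+\mathbb 1[t+h\in U].$$
As $m_r$ has integral zero, $\|m_r*G\|_1\le\iint\ell_r(h)|\Delta_hG(t)|\,dh\,dt\le2V(r)+2|U|$.

Thus $rV'(r)\le4a(r)(V(r)+|U|)$. Grönwall's inequality gives $V(\infty)+|U|\le e^{2\pi\|H\|_A}|U|$. □

**Lemma 3.5.** *There are $c_\xi\in(0,1/\pi]$ and $p_\xi>0$ with the following property. Let $s>0$, and let $Z_1,Z_2$ be probability measures. Suppose that each has a submeasure of mass at least $(1+\xi)/2$ whose first absolute moment is at most $c_\xi s$. Put $P=\hat Z_1\overline{\hat Z_2}$.*

1. *For all $t\in[0,2\pi/s]$, we have $|\hat Z_1(t)|,|\hat Z_2(t)|\ge\xi/2$ and $|\arg P(t)|\le\pi-2\xi$.*
2. *For either sign, the argument of $e^{\pm its}P(t)$ is within $\xi/2$ of $\pi$, modulo $2\pi$, for at least a $p_\xi$ fraction of $t\in[0,2\pi/s]$.*

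*Proof.* Scale so that $s=1$. Fix a smooth, even, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2\pi,2\pi]$. Its inverse Fourier transform has an integrable derivative, so the function $t\mapsto\chi(t)(e^{itu}-1)$ has Wiener norm at most $C|u|$.

Let $Z$ be either measure. Write $Z=Z'+Z''$, where $Z'$ is the given submeasure, and let $p$ be the mass of $Z'$. On $[-2\pi,2\pi]$, the function $\hat Z$ agrees with
$$p+\chi(t)\int(e^{itu}-1)\,dZ'(u)+\widehat{Z''}(t)=:p\,(1+\hat\mu(t)).$$
Here $\mu$ is a real measure. For small $c_\xi$, we have $\|\mu\|\le(1-p+\xi/4)/p\le1-\xi$. Hence the displayed function has modulus at least $\xi/2$.

Its argument is $\operatorname{Im}\log(1+\hat\mu)$. This is an odd function, bounded on all of $\mathbb R$ by $\arcsin(1-\xi)\le\pi/2-\xi$. By the power series of the logarithm, its Wiener norm is at most $\log(1/\xi)$.

Let $F_0$ be the difference of the two arguments. Then $F_0=\arg P$ on $[-2\pi,2\pi]$ and $|F_0|\le\pi-2\xi$ everywhere. This proves part 1.

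For part 2, the argument in question is $\pm F(t)$, where $F(t)=t\pm F_0(t)$. Consider the even function
$$H=\chi\cdot\frac{\pi^2-F^2}{\pi^2-(\pi-\xi/2)^2}.$$
Expanding $F^2$ gives $\|H\|_A\le C_\xi$. We have $H\ge1$ on $[-\xi,\xi]$, and $H\le0$ outside $[-2\pi,2\pi]$. Inside $[-2\pi,2\pi]$, the condition $0<H<1$ means $\pi-\xi/2<|F|<\pi$. By Lemma 3.4 and symmetry, it holds on a subset of $[0,2\pi]$ of measure at least $\xi e^{-2\pi C_\xi}$. □

### 3.3.3 The Tournament

Call a nonzero complex number *antipodal* if its argument is within $\xi$ of $\pi$ modulo $2\pi$. Let $L=20/c_\xi$. Every two candidates $f,f'$ play the following match.

1. If $\|f'-f\|_\circ<2L/R$, choose the winner arbitrarily. Otherwise, let $\delta$ be the power of two with $L\delta\le\|f'-f\|_\circ<2L\delta$.
2. For each $b\in\delta\mathbb Z$, form a weighted group of residuals:
$$w_b(j)=\Big(1-\frac{|f'_j-f_j-b|}\delta\Big)_+,\qquad p_b=\operatorname{avg}_jw_b(j),\qquad\nu_b(t)=\operatorname{avg}_jw_b(j)e^{it(y_j-f_j)}.$$
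3. Every two nonempty groups $b>b'$, at distance $s=b-b'$, cast a vote of weight $2p_bp_{b'}s$. Let $N=\nu_b\overline{\nu_{b'}}$. By sampling, estimate to within $p_\xi/10$ the fraction of $t\in[0,2\pi/s]$ for which $N(t)$ is antipodal. Do the same for $e^{-its}N(t)$. The vote goes to $f$ if the first estimate is smaller, and to $f'$ otherwise.
4. The candidate with the larger total weight wins, with ties broken arbitrarily.

The *radius* of a candidate is its largest distance in $\|\cdot\|_\circ$ from a candidate that beats it, or zero if there is none. We output a candidate of smallest radius.

*Proof of Theorem 1.1, part 1.* A match has at most $1/\delta\le R$ nonempty groups, and they satisfy $|b|\le1$ and $s\le1$. Logarithmically many sampled frequencies per vote make all the estimates accurate with probability $0.99$. The running time now follows from Lemma 3.3.

**Concentration.** Consider all powers of two $\delta\in[1/J,1]$, all $f,f'\in K$ and all $|b|\le1$. By Fact 2.3 and Markov's inequality, except with probability $C_\alpha J^3\rho\le0.01$, all of them satisfy
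$$\operatorname{avg}_j\mathbb 1[j\in I]\,w_b(j)\le\alpha p_b+\xi\delta^2/2.\tag{5}$$
Call $t\in[0,J]$ *noisy* if for some such $\delta,f,f',b$,
$$\Big|\nu_b(t)-\varphi(t)\operatorname{avg}_jw_b(j)e^{it(\theta_j+z_j-f_j)}\Big|>\frac{\xi^2\tau\delta^2}{20}.\tag{6}$$
For fixed $t$ and $\delta$, Fact 2.3 bounds the expected supremum of the left side by $CJ\rho$. Summing over $\delta$, each $t$ is noisy with probability at most $C_\alpha J^3\rho/\tau$. By Fubini's theorem, Markov's inequality and (4), the noisy frequencies have total measure at most $p_\xi/10$ with probability $0.99$.

These events and those of Lemmas 3.1 and 3.3 hold together with probability at least $0.9$. Assume that they hold, and take $c_\alpha\le p_\xi/10$.

Put $\delta^*=\max(\|\theta-f^*\|_\circ,1/J)$. We claim that $f^*$ wins each of its matches in which $\delta\ge\delta^*$.

**Most votes are reliable.** Choose $a$ with $\operatorname{avg}_j|\theta_j-f^*_j-a|\le\delta$, and put
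$$E_b=\delta+\frac1{p_b}\operatorname{avg}_jw_b(j)\,|\theta_j-f^*_j-a|.$$
Since $\sum_bw_b(j)=1$, we have $\sum_bp_bE_b\le2\delta$. Call a vote *reliable* if $p_b,p_{b'}\ge\delta^2$ and $E_b+E_{b'}\le c_\xi s$.

Votes that fail the first condition have total weight at most $2\delta$. Votes that fail the second have total weight at most
$$\sum_{b,b'}p_bp_{b'}\frac{E_b+E_{b'}}{c_\xi}\le\frac{4\delta}{c_\xi}.$$
On the other hand, $\sum_bb\,w_b(j)=f'_j-f_j$. By Jensen's inequality, the total weight of all votes is
$$\sum_{b,b'}p_bp_{b'}|b-b'|\ge\|f'-f\|_\circ\ge\frac{20\delta}{c_\xi}.$$
So the reliable votes form a majority.

**Reliable votes are correct.** Let $Z_1$ be the distribution, under the weights $w_b(j)/(np_b)$, of
$$\theta_j+z_j-f_j-a\quad\text{if }f=f^*,\qquad\qquad\theta_j+z_j-f_j-a-b\quad\text{if }f'=f^*.$$
Define $Z_2$ in the same way from $b'$. By (5), the uncorrupted indices carry mass at least $(1+\xi)/2$ in each. Their first absolute moments are at most $E_b$ and $E_{b'}$, because $|f'_j-f_j-b|\le\delta$ whenever $w_b(j)>0$. Thus Lemma 3.5 applies.

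We have $2\delta/c_\xi\le s\le1$, so $2\pi\le2\pi/s\le J\le T$. The invisible frequencies make up at most an $\omega$ fraction of $[0,2\pi/s]$. Together with the noisy ones, they make up at most a $p_\xi/5$ fraction.

At every other frequency, the left side of (6) is at most $\xi/10$ times the modulus of the term being subtracted. Hence the arguments of $\nu_b$ and $\nu_{b'}$ are each perturbed by less than $\xi/4$. The phase of $\varphi(t)e^{ita}$ cancels in $N(t)$. Therefore $\arg N(t)$ is within $\xi/2$ of $\arg P(t)$ if $f=f^*$, and within $\xi/2$ of $\arg(e^{its}P(t))$ if $f'=f^*$.

By Lemma 3.5, the antipodal fraction associated with $f^*$ is at most $p_\xi/5$, and the one associated with its opponent is at least $4p_\xi/5$. The vote goes to $f^*$, which proves the claim.

**Conclusion.** By the claim, $f^*$ has radius at most $2L\delta^*$, and hence so does the output $\hat\theta$. If the two differ, one of them beats the other. Thus $\|\hat\theta-f^*\|_\circ\le2L\delta^*$, and $\|\hat\theta-\theta\|_\circ\le C_\alpha/J$. □

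## 3.4 Small Corruption

When $\alpha\le\alpha_0:=\lambda/30$, no enumeration is needed. Start from any $f\in K$. For $J=8,16,32,\dots$, as long as $J\le c\rho^{-1/4}$, perform the following round.

1. Compute $\nu(k)=\operatorname{avg}_je^{ik(y_j-f_j)}$ and $\Omega=\{0<|k|<J:|\nu(k)|\ge\tau/2\}$.
2. If $\sum_{0<k<J,\,k\notin\Omega}1/k>0.005$, stop.
3. Replace $f$ by the output of Lemma 3.2 for the score $\psi(u)=\sum_{k\in\Omega}q_ke^{iku}/\nu(k)$.

Output the last $f$.

*Proof of Theorem 1.1, part 2.* Each score has size at most $4J/\tau$, so the running time is polynomial. We show by induction that $\|\theta-f\|_\circ\le\lambda/J$ at the start of round $J$. This holds for $J=8$.

Let $a_0$ be a median of the entries of $\theta-f$. Let $Z$ be the empirical distribution of the numbers $\theta_j+z_j-f_j-a_0$. By (3),
$$|\nu(k)-\varphi(k)e^{ika_0}\hat Z(k)|\le C|k|\rho.\tag{7}$$

Consider the operator $\mathcal Ap(u)=\int p(u+w)\,dZ(w)$ on trigonometric polynomials of degree less than $J$. It multiplies the $k$th coefficient by $\hat Z(k)$. By (2), $|I|/n\le\alpha+C\rho$. Applying Bernstein's inequality to the uncorrupted indices gives
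$$\|\mathcal Ap-p\|_\infty\le\big(2|I|/n+J\|\theta-f\|_\circ\big)\|p\|_\infty\le0.002\,\|p\|_\infty.$$
It follows that $|\hat Z(k)-1|\le0.002$ and $\|\mathcal A^{-1}q-q\|_\infty\le0.003$.

By (7), every visible $k$ with $0<|k|<J$ lies in $\Omega$. By (1), step 2 therefore does not stop the algorithm while $J\le T$.

Suppose that step 3 is reached, and put
$$g_0(u)=\sum_{k\in\Omega}q_ke^{iku}\,\frac{\varphi(k)e^{ika_0}}{\nu(k)}.$$
Compare this with $\mathcal A^{-1}q=\sum_kq_ke^{iku}/\hat Z(k)$. The frequencies outside $\Omega$ contribute at most $0.011$, by step 2. Those in $\Omega$ contribute at most $CJ\rho/\tau\le0.005$, by (7). Hence $\|g_0-q\|_\infty\le0.02$, and Bernstein's inequality gives $\|g_0'-q'\|_\infty\le0.02J$.

By Fact 2.2, $g_0'\ge J/4$ on $[-1/J,1/J]$, and $\operatorname{sign}(u)g_0(u)\ge0.14$ for $1/J\le|u|\le\pi/2$. So $g_0$ has a zero $u_0$ with $|u_0|\le0.08/J$. The function $g(u)=g_0(u_0+u)$ satisfies
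$$ug(u)\ge0.1\min(Ju^2,|u|)\ge\kappa|u|-\frac{2.5\kappa^2}J\qquad\text{for }|u|\le1\text{ and }0<\kappa\le0.1.$$
Apply Lemma 3.2 with $a=a_0+u_0$ and $G=1.02$. The new estimate $f^+$ satisfies
$$(\kappa-1.2\alpha)\,\|\theta-f^+\|_\circ\le\frac{2.5\kappa^2}J+CJ\sqrt\rho.$$

Choose $\kappa=\max(3\alpha,C'J\rho^{1/4})$, with $C'$ large enough that the last term is at most $\kappa^2/(2J)$. Then
$$\|\theta-f^+\|_\circ\le5\kappa/J.$$
For small $c$ we have $\kappa\le\lambda/10$, which completes the induction.

After rescaling, $T\ge16/\lambda>8$. The last completed round therefore has $J\ge\frac12\min(T,c\rho^{-1/4})$. Its error is at most $15\alpha/J+5C'\rho^{1/4}\le C(\alpha/T+\rho^{1/4})$. □

## 3.5 List-Decodable Case

In this section we use the setting of Theorem 1.3, scaled so that $B=1$. Let $m=\lceil C/\gamma^2\rceil$, and let $h_a$, $|a|\le m$, be the orthonormal Hermite polynomials on $\mathbb R^d$. Expectations over $x$ and norms of polynomials refer to $N(0,I_d)$. For a frequency $t$, put
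$$S(b)=\operatorname{avg}_je^{it(u_j-\langle b,x_j\rangle)},\qquad\tilde S(b)=\operatorname{avg}_je^{it(y_j-\langle b,x_j\rangle)}.$$

Start with the list $\{0\}$, and run one stage for each $\delta=1,\frac12,\frac14,\dots$ with $\delta>\varepsilon$. In a stage, set $T=1000/(\gamma\delta)$. If it is the $r$th stage from the end, draw $\lceil C\gamma^{-1}\log(2r/\gamma)\rceil$ frequencies with density $2(T-t)/T^2$ on $[0,T]$. For each of them, do the following.

1. For every $b_0$ in the current list, form the polynomial
$$F=\sum_{|a|\le m}h_a\cdot\operatorname{avg}_je^{it(y_j-\langle b_0,x_j\rangle)}h_a(x_j).$$
Let $V$ be the span of the top $\min(d,\lceil10^5m/\gamma^2\rceil)$ eigenvectors of $\operatorname{Re}\mathbb E[\nabla F\,\nabla F^*]$. Take a $\gamma/(100T)$-net of the ball of radius $\delta$ around $b_0$ in $b_0+V$.
2. Pool these nets and scan their points in decreasing order of $|\tilde S|$. Keep a point if it is farther than $\delta/4$ from all points kept so far. Stop after keeping $\lceil8/\gamma^2\rceil$ points.

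The new list consists of the points kept for all the frequencies of the stage.

*Proof of Theorem 1.3.* The bounds on the running time and the list size follow from the description. All points that we consider have norm at most $2$.

**Concentration.** With probability $0.95$, the following hold.

- (a) $\operatorname{avg}_j|p(x_j)|^2\le4\|p\|_2^2$ for every polynomial $p$ of degree at most $m+1$.
- (b) $|\operatorname{avg}_je^{i\langle w,x_j\rangle}-e^{-\|w\|^2/2}|\le\gamma^2/100$ whenever $\|w\|\le4000/(\gamma\varepsilon)$.
- (c) For every drawn $t$ and every $\|b\|\le2$, the vector with entries $\operatorname{avg}_j(e^{it\eta_j}-\varphi(t))e^{it(u_j-\langle b,x_j\rangle)}h_a(x_j)$, $|a|\le m$, has norm at most $\gamma\tau/200$.

Indeed, there are $(2d)^{O(m)}$ Hermite polynomials involved, each with fourth moment at most $9^{m+1}$. So (a) follows from Chebyshev's inequality, applied to their empirical Gram matrix. Symmetrization and contraction give (b). For (c), the fourth moments give $\max_{a,j}|h_a(x_j)|\le(2d)^{O(m)}n^{1/4}$ with probability $0.99$. With the same probability, the set of vectors $(\langle b,x_j\rangle)_j$ has Rademacher complexity $O(\sqrt{d/n})$. Condition on the $x_j$ and $u_j$. Fact 2.3 then bounds the expected supremum in (c) by $(1+t)(2d)^{O(m)}n^{-1/4}$, and Markov's inequality finishes the argument.

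**Good frequencies.** Fix a heavy $\beta$ and a stage, and let $A(t)=|S(\beta)|$. For every real $v$, we have $\mathbb E_t\cos(tv)=2(1-\cos Tv)/(Tv)^2\ge0$, with value $1$ at $v=0$. Subtracting the common value of the $\gamma n$ residuals shows that $\mathbb E_tA(t)\ge\gamma$. Call $t$ *good* if it is visible and
$$A(t)\ge\gamma/2+16e^{-t^2\delta^2/64}.\tag{8}$$
The last term has mean at most $\gamma/4$, and $A\le1$. So (8) holds with probability at least $\gamma/4$. A frequency is invisible with probability at most $\gamma/8$, so it is good with probability at least $\gamma/8$.

Almost surely, two affine functions with different slopes agree on at most $d$ of the $x_j$. By inclusion–exclusion, there are at most $2/\gamma$ heavy vectors. Hence, with probability $0.95$, every stage has a good frequency for every heavy vector.

It remains to show the following. If $\|b_0-\beta\|\le\delta$ and $t$ is good, then some kept point is within $\delta/2$ of $\beta$. Write $\varphi=\varphi(t)$, $A=A(t)$ and $\epsilon=\gamma/100$.

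**The net contains a high point near $\beta$.** Define $F_0$ like $F$, with $u_j$ in place of $y_j$. Then $\|F_0\|_2\le2$ by (a), and $\|F-\varphi F_0\|_2\le\epsilon|\varphi|/2$ by (c). For polynomials $p$ of degree at most $m$,
$$\mathbb E[F_0p]=\operatorname{avg}_je^{it(u_j-\langle b_0,x_j\rangle)}p(x_j).$$
Take $p$ to be the degree-$m$ Taylor polynomial of $e^{-i\langle w,x\rangle}$, where $\|w\|\le1000/\gamma$. The remainder is at most $|\langle w,x\rangle|^{m+1}/(m+1)!$. This bound has Gaussian $L_2$ norm at most $(C\|w\|/\sqrt m)^{m+1}\le\epsilon/8$, and by (a) its empirical $L_2$ norm is at most $\epsilon/4$. So the function $G(w)=\mathbb E[F(x)e^{-i\langle w,x\rangle}]$ satisfies
$$|G(w)-\varphi\,S(b_0+w/t)|\le\epsilon|\varphi|.\tag{9}$$

Write $t(\beta-b_0)=w_0+sv$, with $w_0\in V$, $s\ge0$ and $v\perp V$ a unit vector. (If $V=\mathbb R^d$, then $s=0$ and the next display is trivial.) Since $\mathbb E\|\nabla F\|^2\le m\|F\|_2^2\le9m|\varphi|^2$, the choice of $V$ gives $\|\partial_vF\|_2\le\epsilon|\varphi|$. Gaussian integration by parts then gives $|\partial_vG(w)+\langle w,v\rangle G(w)|\le\epsilon|\varphi|$. Integrating along $v$, and using $e^{-s^2/2}\int_0^se^{r^2/2}dr\le1$, we get
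$$|G(w_0+sv)|\le e^{-s^2/2}|G(w_0)|+\epsilon|\varphi|.$$
Put $b_1=b_0+w_0/t$. By (9), $A\le e^{-s^2/2}|S(b_1)|+3\epsilon$. Together with (8) and $|S|\le1$, this shows that $\|\beta-b_1\|=s/t\le\delta/5$ and $|S(b_1)|\ge A-3\epsilon$. By (a), $S$ is $2t$-Lipschitz. So some net point $b_2$ satisfies $\|b_2-\beta\|\le\delta/4$ and $|S(b_2)|\ge A-5\epsilon$.

**The scan reaches $b_2$.** By (c), every point scanned no later than $b_2$ has $|S|\ge A-7\epsilon\ge0.8A$. Suppose that $N$ of these points are kept. They are $\delta/4$-separated. By (b) and (8), the vectors $(e^{it\langle b,x_j\rangle})_j$ associated with them have normalized inner products of modulus at most
$$e^{-t^2\delta^2/32}+\gamma^2/100\le0.05A^2.$$
Align their phases, add them, and apply the Cauchy–Schwarz inequality against $(e^{itu_j})_j$. This gives $(0.8AN)^2\le N+0.05A^2N^2$, so $N\le7/\gamma^2$.

Hence the scan reaches $b_2$. Either $b_2$ is kept, or a point within $\delta/4$ of it was kept earlier. In both cases a kept point is within $\delta/2$ of $\beta$. □

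# Chapter 4. Applications

## 4.1 Distribution-Free Regression

Let $\mathcal F$ be a class of functions with values in $[-B,B]$. Suppose that $\rho$ satisfies the bound of Section 1.2 for the restriction of $\mathcal F$ to every set of $n$ points. Suppose also that an oracle maximizes $\sum_jc_jf(x_j)$ over $f\in\mathcal F$. Draw $x_1,\dots,x_n$ independently from any distribution, and generate the labels as in Definition 1 with $\theta_j=f(x_j)$, for an unknown $f\in\mathcal F$.

**Corollary 4.1.** *The algorithms of Theorem 1.1 return a convex combination $\hat f$ of functions in $\mathcal F$. With probability $0.89$, the error $\min_a\mathbb E_x|\hat f(x)-f(x)-a|$ is at most the corresponding bound of that theorem plus $O(B\rho)$.*

*Proof.* Let $K$ be the closed convex hull of the restrictions of $\mathcal F$ to the sample. Taking the hull changes neither the Rademacher complexity nor the oracle. The Frank–Wolfe iterates are convex combinations of oracle answers. By symmetrization and contraction, with probability $0.99$ the empirical and true means of $|g-f-a|$ differ by $O(B\rho)$, uniformly over $g$ in the hull and $|a|\le2B$. □

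For example, take the linear functions of norm at most $B$ on the unit ball of a Hilbert space. Then $\rho=2/\sqrt n$, and the oracle has a closed form. Let $\alpha\le\alpha_0$ and $\sigma\le B$. Error $\varepsilon$ then needs $\exp(O(1+\alpha^2\sigma^2/\varepsilon^2))+\mathrm{poly}(B/\varepsilon)$ samples under any $\sigma$-sub-Gaussian noise, and $\mathrm{poly}(B/\varepsilon)$ samples under Laplace noise of variance $\sigma^2$. These bounds do not depend on the dimension or on the covariate distribution. For an $\ell_1$ ball and covariates in $[-1,1]^d$, the corollary applies with $\rho=O(\sqrt{\log(2d)/n})$.

## 4.2 Max-Affine and Mixed Linear Regression

Suppose that each noiseless label comes from one of $k$ affine functions of a standard Gaussian covariate, with slopes of norm at most $B$. The function may be selected by any rule that does not see the noise. Max-affine regression and mixed linear regression, the two applications proposed in [Li23], are special cases.

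Every slope that is used on a $\gamma$ fraction of the sample is heavy. Under the hypotheses of Theorem 1.3, it is therefore within $\varepsilon$ of a vector in the list. No separation between the slopes is needed.

For max-affine regression with Gaussian noise, Zhou [Zho26] gives an algorithm that is polynomial in $k$, under the assumptions stated there. Our bound is much worse in $k$, but it allows any selection rule and unknown noise.

# Chapter 5. Future Work

When $\alpha_0<\alpha<1/2$, we reach polynomially small error only in quasi-polynomial time. The cost comes entirely from the enumeration in Lemma 3.3, and it would be interesting to remove it. Our powers of $\rho$ are not optimized, so we do not determine the exact rate for Laplace noise.

In the list-decodable case, our list is larger than the $O(1/\gamma)$ heavy vectors that can exist, and the proof uses Gaussian covariates. We do not know whether it extends to general classes. Finally, all of our results leave the covariates uncorrupted.
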